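# The Query Complexity of Distributionally Robust Learning and Large Convex Finite Sums at Every Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein distributionally robust supervised learning (WDRSL) with a general convex loss amounts to minimizing an average of $n$ nonsmooth convex functions of $d$ variables. Each evaluation of one function costs an adversarial attack on one sample. We determine, up to logarithmic factors, how many evaluations are needed when $n$ exceeds a fixed polynomial in $d\log(nd/\epsilon)$. For components with $\nu$-Hölder gradients, $\nu\in[0,1]$, the answer is
$$\min\Big\{\epsilon^{-2},\ \ n+\big(n^{1+\nu}d^{1-\nu}/\epsilon^2\big)^{1/(3+\nu)},\ \ n\sqrt d\Big\}.$$
For nonsmooth components and for WDRSL, the middle term is $n+(nd/\epsilon^2)^{1/3}$. It is attained by a variance-reduced momentum method whose iterates are log-concave distributions. The upper bound uses only values and subgradients. The lower bound holds for all randomized algorithms, even with proximal oracles.

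## 1 Introduction

Training against distribution shift is expensive, because every gradient of the robust risk requires a worst-case perturbation of every sample. Yu, Lin, Mazumdar and Jordan (2021) asked how much of this cost stochastic methods can remove. For generalized linear losses they used a smooth min-max reformulation and obtained $O(n\log(1/\epsilon)+\epsilon^{-2})$ component evaluations.

For a general convex loss, the problem is a black-box nonsmooth finite sum. Stochastic subgradient descent solves it with $O(\epsilon^{-2})$ evaluations, and cutting planes solve it with $\tilde O(nd)$. With proximal oracles, $\tilde O(n+\sqrt n/\epsilon)$ evaluations suffice. The matching lower bound of Woodworth and Srebro (2016), however, needs more variables than samples. It does not apply to the large datasets that motivate variance reduction. This paper determines the complexity for such datasets.

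**Contributions.**

1. We give an algorithm with complexity $\tilde O(n+(n^{1+\nu}d^{1-\nu}/\epsilon^2)^{1/(3+\nu)})$ for large $n$. For example, a nonsmooth sum can be solved to accuracy $1/n$ in $\tilde O(d^{1/3})$ passes. The bounds above give $\tilde O(d)$ passes, or $\tilde O(\sqrt n)$ with proximal oracles.
2. We prove that this rate is optimal from the point where it beats $\epsilon^{-2}$ until it reaches $n\sqrt d$. A second algorithm attains $\tilde O(n\sqrt d)$ at all higher accuracies. In particular, proximal oracles save at most logarithmic factors on large datasets, unlike in high dimension.
3. We transfer both bounds to WDRSL, for every radius up to a constant.

**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the algorithms and theorems, and Section 5 lists open questions. All proofs are in the appendix.

**Notation.** Throughout, $\epsilon\in(0,1/2]$ and $\Lambda=\log(4nd/\epsilon)$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$, and "poly" means $(d\Lambda)^{O(1)}$. Absolute positive constants are written $c,C$. We put $a_\pm=\max\{\pm a,0\}$. A *pass* is $n$ queries.

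## 2 Related Work

**Variance reduction.** Smooth convex sums can be solved with $\tilde O(n+\sqrt{n/\epsilon})$ gradients (Allen-Zhu, 2017), which is our middle term at $\nu=1$. Smooth convex-concave sums can be solved with $O(n+\sqrt n/\epsilon)$ gradients (Alacaoglu and Malitsky, 2022). Our first algorithm follows the pattern of an accelerated outer loop around dual coordinate ascent (Shalev-Shwartz and Zhang, 2016), with heavy-ball momentum (Polyak, 1964).

**Dimension-dependent methods.** Dong et al. (2022) use $\tilde O(\sum_i d_i)$ queries when component $i$ depends on $d_i$ variables. This is $\tilde O(nd)$ in general. For explicit linear programs, $\tilde O(\sqrt d)$ iterations suffice (Lee and Sidford, 2014). We borrow constraint sampling and working sets from Clarkson (1995), the entropic barrier from Bubeck and Eldan (2015), and accuracy certificates from Nemirovski, Onn and Rothblum (2010).

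**Lower bounds.** Our construction combines the parallel chains of Woodworth and Srebro (2016), the randomly placed links of Carmon et al. (2021), and a version of the wall function of Bubeck et al. (2019). The last paper also minimizes a single function in $\tilde O(d^{1/3}\epsilon^{-2/3})$ parallel rounds. Each of those rounds uses polynomially many full gradients, so that result does not give a comparable bound on passes.

## 3 Preliminaries

**Finite sums.** Let $\mathcal F_\nu$ be the class of convex $1$-Lipschitz functions on $\mathbb R^d$ whose subgradients satisfy $\|g(x)-g(y)\|\le2\|x-y\|^\nu$ for $x\ne y$. Thus $\mathcal F_0$ contains every convex $1$-Lipschitz function. Given $f_1,\dots,f_n\in\mathcal F_\nu$ and a known convex body $\mathcal X$ in the unit ball, we solve
$$\min_{x\in\mathcal X}\ \frac1n\sum_{i=1}^nf_i(x).$$
A query $(i,x)$ returns $f_i(x)$ and a subgradient, selected by an arbitrary fixed rule.

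**Definition 3.1.** $Q_\nu(n,d,\epsilon)$ is the least number of queries with which a randomized algorithm finds an $\epsilon$-optimal point of every instance with probability at least $2/3$. We define $Q^{\rm prox}_\nu$ in the same way when a query also returns $\arg\min_y\{f_i(y)+\|y-x\|^2/(2\eta)\}$. The algorithm chooses $\eta>0$ and whether $y$ ranges over $\mathcal X$ or $\mathbb R^d$.

**WDRSL.** Let $z_1,\dots,z_n$ lie in a compact metric space of diameter at most $1$. Let the loss $\Psi(\beta,z)$ be convex in $\beta$, where $\|\beta\|\le1$, and $1$-Lipschitz in each argument. The robust risk of $\beta$ is its largest expected loss over distributions within $1$-Wasserstein distance $\delta$ of the empirical distribution. By strong duality (Blanchet and Murthy, 2019), it equals
$$\min_{\lambda\in[0,1]}\ \frac1n\sum_{i=1}^n\Big(\lambda\delta+\max_z\big[\Psi(\beta,z)-\lambda\operatorname{dist}(z,z_i)\big]\Big).\tag{1}$$
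An *attack* $(i,\beta,\lambda)$ returns, at a maximizer $z$, the loss, a subgradient in $\beta$ of norm at most $1$, and $\operatorname{dist}(z,z_i)$.

## 4 Main Results

Define
$$\mathcal Q_\nu=\min\Big\{\epsilon^{-2},\ \ n+\big(n^{1+\nu}d^{1-\nu}/\epsilon^2\big)^{1/(3+\nu)},\ \ n\sqrt d\Big\}.$$

**Theorem 4.1.** *For all $\nu\in[0,1]$, $n$, $d$ and $\epsilon$,*
$$Q_\nu\le C\Lambda^5\mathcal Q_\nu+(d\Lambda)^C.$$
*If $n\ge d$, then $Q_\nu\ge Q_\nu^{\rm prox}\ge c\,\mathcal Q_\nu/\sqrt{\log 2n}$. If $n\ge(d\Lambda)^C$, both complexities are $\tilde\Theta(\mathcal Q_\nu)$.*

For nonsmooth components there are four regimes.

| Accuracy | Queries, up to logarithms |
|---|---|
| $\epsilon\ge n^{-1/2}$ | $\epsilon^{-2}$ |
| $n^{-1/2}\ge\epsilon\ge\sqrt d/n$ | $n$ |
| $\sqrt d/n\ge\epsilon\ge d^{-1/4}/n$ | $(nd/\epsilon^2)^{1/3}$ |
| $d^{-1/4}/n\ge\epsilon$ | $n\sqrt d$ |

**Corollary 4.2.** *Let $n\ge(d\Lambda)^C$ and $\delta\in[0,1/4]$. Then $\tilde\Theta(\mathcal Q_0)$ attacks are necessary and sufficient to minimize the robust risk to accuracy $\epsilon$.*

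**Remark.** These results count queries, not arithmetic operations. The exponent $C$ is large and we have not optimized it. Some additive term is unavoidable, since a single function needs $\Omega(d)$ queries at high accuracy.

### 4.1 Localization Meets Sampling

If $n\le$ poly, cutting planes give the upper bound. We therefore assume that every poly factor below is at most $n^{0.001}$.

Write $F=\sum_if_i$ and let $x^\star$ minimize it over $\mathcal X$. For the analysis, normalize $F(x^\star)=0$. A *cut* of $f_i$ is a convex combination of the tangents of $f_i$ seen so far. Let $\hat f_i$ be the maximum of those tangents, and let $\hat F=\sum_i\hat f_i\le F$.

We run phases with $\Delta=2n(3/4)^j$, for $j=0,1,\dots$, while $\Delta\ge n\epsilon$. There are at most $4\Lambda$ phases. Put $\varrho=\epsilon/n$. A phase starts with a convex body $K\subseteq\mathcal X$ and cuts $\ell_i$ such that
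$$x^\star+\varrho(\mathcal X-x^\star)\subseteq K,\qquad L:=\sum_i\ell_i\ge-\Delta\ \text{ on }K.\tag{2}$$
Initially $K=\mathcal X$ and the $\ell_i$ are tangents at one point. Set
$$D_i=f_i-\ell_i\ge0,\qquad H=100\Lambda\Delta,\qquad u=Hn^{-0.6}.$$
The phase first draws a multiset $S$ of $\lceil\sqrt n\rceil$ uniform indices. It then intersects $K$ with $\{x:\frac n{|S|}\sum_{i\in S}D_i(x)\le H\}$.

**Lemma 4.3.** *With probability at least $1-1/(50\Lambda)-n^{-10}$, the new body satisfies (2) and*
$$\sum_i\min\{D_i(x),u\}\le5H\qquad\text{for all }x\in K.\tag{3}$$

So at each point of $K$, all but $5n^{0.6}$ components are within $u$ of their cuts. We collect exceptions in a working set $W$, which is empty at the start of the phase.

To *probe* a distribution $\pi$ on $K$, draw $C\Lambda$ points from it and query every component at each point. Add $i$ to $W$ whenever $D_i>u$ is observed. This adds $O(\Lambda n^{0.6})$ indices. With probability at least $1-n^{-10}$,
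$$\pi(D_i>u)\le1/256\qquad\text{for all }i\notin W.\tag{4}$$

The goal of the phase is to find $z\in K$, and enough tangents, that
$$F(z)\le\Delta/2,\qquad\hat F\ge-\Delta/2\ \text{ on }K.\tag{5}$$

### 4.2 Momentum Meets Exponential Weights

Set
$$\theta=\min\Big\{\tfrac12,\Big(\frac{\Delta^2}{200^2(d\Lambda)^{1-\nu}}\Big)^{1/(3+\nu)}\Big\},\quad\tau=\frac\Delta{100d\Lambda},\quad\kappa=\frac\Delta{200\theta},\quad\gamma=\frac\tau\theta,\quad\alpha=\sqrt{\frac\tau\kappa}.$$
These choices give $\alpha^{1+\nu}\le\gamma$. At step $t$, each convex function $\phi$ defines a distribution
$$\pi_\phi(x)\ \propto\ 1_K(x)\exp\Big(-\frac1\tau\Big[(1-\theta)\Phi_{t-1}(x)+\theta\phi(x)+\frac\kappa2\|x-x_{t-1}\|^2\Big]\Big).\tag{6}$$

> **Algorithm 1 (Momentum Exponential Weights).**
> Set $\Phi_0=L$ and choose $x_0\in K$. For $t=1,\dots,\lceil C\Lambda/\theta\rceil$:
> 1. Run the inner solver (Algorithm 3) to obtain a model $\phi_t$ and a point $x_t$ near the mean of $\pi_{\phi_t}$.
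> 2. Set $\Phi_t=(1-\theta)\Phi_{t-1}+\theta\phi_t$ and evaluate $F(x_t)$.
>
> Output the best $x_t$.

**Theorem 4.4.** *If $1/\theta\le2\sqrt d$, Algorithm 1 achieves (5). It uses $O(\Lambda^3/\theta)$ passes in expectation, plus at most $N^2n^{0.6}\cdot{\rm poly}$ queries. Here $N$ is the number of inner iterations, and $\mathbb EN\le{\rm poly}$.*

**Remark.** Three constraints determine the rate. The entropy bias requires $\tau d\lesssim\Delta$, and the momentum bias requires $\theta\kappa\lesssim\Delta$. Finally, (6) has standard deviation at most $\alpha$ in every direction. The condition $\alpha^{1+\nu}\le\gamma$ says that the nonlinearity of one component changes the log-density by $O(1)$ over that distance. This lets dual coordinate ascent converge linearly without smoothness.

### 4.3 Entropic Barrier Meets Variance Reduction

At higher accuracy we take short steps inside covariance ellipsoids. The ellipsoid $E$ and the seminorm $\sigma$ of a distribution are defined in Appendix A. Here $r$ is a small absolute constant.

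> **Algorithm 2 (Probed Barrier Steps).**
> Let $\pi_1$ be uniform on $K$. Set $\bar A=4d\Lambda/\Delta$ and $\xi=\Delta n^{-0.01}$. For $t=1,2,\dots$:
> 1. Probe $\pi_t$ and compute its $E_t$ and $\sigma_t$.
> 2. By Lemma C.1, find $z_t\in E_t$ and a sum of cuts $p_t$ with $F(z_t)\le\min_{E_t}p_t+\xi$.
> 3. Set $\eta_t=\min\{r/\sigma_t(p_t),\bar A\}$ and $\pi_{t+1}\propto\pi_t\exp(-\eta_tp_t)$.
> 4. If $A_t:=\sum_{s\le t}\eta_s\ge\bar A$, output the best $z_s$.

**Theorem 4.5.** *Algorithm 2 achieves (5) in $O(\sqrt d\,\Lambda^{5/2})$ passes.*

Theorems 4.4 and 4.5 hold outside failure events that are accounted for in Appendix A.3.

### 4.4 Parallel Chains Meet a Wall

**Theorem 4.6.** *If $n\ge d$, then $Q^{\rm prox}_\nu\ge c\,\mathcal Q_\nu/\sqrt{\log2n}$, already when $\mathcal X$ is the unit ball.*

The instance has $m$ chains of length $T$, with each link hidden in a random component. A wall shared by all components masks the links that have not yet been reached. The wall vanishes at the solution as long as $mT^2\lesssim d/\log n$. Using this whole budget gives the middle term of $\mathcal Q_\nu$.

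## 5 Conclusions

We determined the query complexity of large convex finite sums for every accuracy and every Hölder exponent, and with it the number of attacks needed for WDRSL with general convex losses. The complexity remains open when $n$ is comparable to $d$. It is also open whether the middle rate can be attained with $\tilde O(d)$ arithmetic operations per query.

## A Postponed Proofs in Subsection 4.1

### A.1 Technical Lemmas

Let $\pi\propto1_K\exp(-U)$ with $U$ convex, and let $m$ be its mean. Let $e$ be an affine function with standard deviation $s$ under $\pi$. We use four known facts.

- **(F1)** (Lovász and Vempala, 2007.) We have $\pi(e\ge\mathbb Ee)\ge\exp(-1)$. The density of $e$ is at most $1/s$, and $\pi(|e-\mathbb Ee|>ts)\le\exp(1-t)$.
- **(F2)** (Bobkov and Madiman, 2011.) $\mathbb EU\le\min_KU+d$.
- **(F3)** (Brascamp and Lieb, 1976.) If $U-\|\cdot\|^2/(2\alpha^2)$ is convex, then $s\le\alpha\|\nabla e\|$. Applied to all linear tilts of $\pi$, this gives $\log\mathbb E\exp(e-\mathbb Ee)\le\alpha^2\|\nabla e\|^2/2$. Hence ${\rm KL}(\mu\|\pi)\ge\|y-m\|^2/(2\alpha^2)$ for every $\mu$ with mean $y$.
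- **(F4)** (Grötschel et al., 1988; Lovász and Vempala, 2006.) Suppose that $K$ has a separation oracle, lies in a known ball of radius $R$, and contains some unit ball. Suppose that $U$ is known and varies by at most $R$ on $K$. Then $\pi$ can be sampled within total variation $1/R$ using $(d\log R)^{O(1)}$ oracle calls.

After putting $\mathcal X$ in John position and rescaling, (2) lets us use (F4) with $\log R=O(\Lambda)$. Separating over $K$ costs $O(\Lambda\sqrt n)$ queries. A sample with total variation error $n^{-10}$ therefore costs $\sqrt n\cdot$poly queries. We couple each sample with an exact one.

For $1/{\rm poly}\le r\le10^{-4}$, an *$r$-frame* of $\pi$ is a pair $(\hat m,\hat C)$ with
$$(1-r)\hat C\preceq{\rm Cov}(\pi)\preceq\hat C,\qquad\|\hat m-m\|_{\hat C^{-1}}\le r^2.$$
By the tail bound in (F1), poly many samples give a frame with failure probability $n^{-10}$. Put
$$\sigma(e)=\|\nabla e\|_{\hat C},\qquad E=\{x:\|x-\hat m\|_{\hat C^{-1}}\le r\},\qquad\chi(s)=s+s_+=\tfrac32s+\tfrac12|s|.$$
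We say that $h$ has *spread* at most $\Sigma$ if $h=\sum_k\chi_k(e_k)$, where $e_k$ is affine, $\chi_k$ is $c_k$-Lipschitz, and $\sum_kc_k\sigma(e_k)\le\Sigma$.

**Lemma A.1.** *Let $e$ be affine and let $x\in E$.*

1. *We have $|e(x)-\mathbb Ee|\le2r\sigma(e)$, $\ \pi(e\ge\mathbb Ee+\sigma(e)/8)\ge1/9$, and $\mathbb E|e|\ge\sigma(e)/8$. Moreover $E\subseteq K$.*
2. *There is a distribution $\mu=(1+q)\pi$ with mean $x$ and $|q|\le16r$. It satisfies ${\rm KL}(\mu\|\pi)\le256r^2$ and $|\mathbb E_\mu\chi(e)-\mathbb E_\pi\chi(e)|\le32r\sigma(e)$.*
3. *Suppose that $h$ has spread at most $\Sigma$ and $\mathbb Eh\ge v>0$. Then $s=c\min\{1,1/\Sigma,v/\Sigma^2\}$ satisfies $-\log\mathbb E\exp(-sh)\ge sv/2$.*
4. *Suppose that (4) holds, $i\notin W$ and $e\le D_i$. Then $\mathbb E_\pi e+\sigma(e)/8\le u$ and $\mathbb E_\mu\chi(e-u)\le0$.*

*Proof.* The inequalities in part 1 follow from the definition of a frame and (F1). They show that an affine function that is nonpositive on $K$ is nonpositive on $E$. Thus $E\subseteq K$.

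For part 2, the functional $e\mapsto e(x)-\mathbb Ee$ has norm at most $16r$ on the affine functions in $L^1(\pi)$. The Hahn–Banach theorem gives $q$. The two bounds follow from ${\rm KL}\le\mathbb Eq^2$ and the fact that $\chi$ is $2$-Lipschitz.

For part 3, (F1) bounds the subexponential norm of $h-\mathbb Eh$ by $C\Sigma$. Hence $-\log\mathbb E\exp(-sh)\ge s\mathbb Eh-Cs^2\Sigma^2$ whenever $s\Sigma\le c$.

The first claim of part 4 follows from part 1 and (4). Cauchy–Schwarz then gives $\mathbb E(e-u)_+\le\mathbb E[(e-\mathbb Ee)1_{e>u}]\le\sigma(e)/16$. So $\mathbb E_\pi\chi(e-u)\le-\sigma(e)/16$, and part 2 finishes the proof. ∎

The next lemma is a form of the certificate construction of Nemirovski et al. (2010).

**Lemma A.2.** *Let $K_1\subseteq K_0$ be convex bodies in the unit ball. Suppose that $K_0$ is known, $K_1$ has a separation oracle, and ${\rm vol}K_1\ge\varrho^d{\rm vol}K_0$. Each submitted point $x_j\in K_1$ is answered by a $V$-Lipschitz affine function $p_j$. In $O(d\log(2+V/\xi)+d\Lambda)$ steps we can find convex weights $\omega_j$ such that*
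$$\sum_j\omega_jp_j(y)\ge\sum_j\omega_jp_j(x_j)-\xi\qquad\text{for all }y\in K_1.$$
*In particular, if the $p_j$ are tangents of a convex function $G$, then $G(\sum_j\omega_jx_j)\le\min_{K_1}\sum_j\omega_jp_j+\xi$.*

*Proof.* Run the center-of-gravity method from $K_0$. Cut by a separating halfspace if the center is outside $K_1$, and by $\{p_j\le p_j(x_j)\}$ otherwise. A constant $p_j$ proves the claim at once.

Let $K'\supseteq K_1$ be the intersection of $K_0$ with the separating halfspaces. Suppose some $y\in K'$ has $p_j(y)<p_j(x_j)-\xi$ for all $j$. Then $y+\min\{1,\xi/(2V)\}(K_1-y)$ survives every cut. This contradicts the volume decrease given by (F1). The minimax theorem on the known set $K'$ now gives the weights. ∎

### A.2 Proof of Lemma 4.3

By (2), $\sum_iD_i(x^\star)\le\Delta$. Each $D_i$ is $2$-Lipschitz, so the maxima of the $D_i$ over $x^\star+\varrho(\mathcal X-x^\star)$ sum to at most $2\Delta$. By Markov's inequality, this set stays in $K$ except with probability $2\Delta/H$.

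Take an $\epsilon/2$-net of $\mathcal X$ of size $\exp(O(d\Lambda))$. Consider a net point where the sum in (3) is at least $4H$. By Chernoff's bound, its estimate from $S$ exceeds $2H$ except with probability $\exp(-n^{0.1}/2)$. Take a union bound over the net.

For $x\in K$, the nearest net point has estimate at most $H+n\epsilon\le2H$. Its true sum is therefore below $4H$, and the sum at $x$ is at most $5H$. ∎

### A.3 Proof of Theorem 4.1 and Corollary 4.2

In each phase, run Algorithm 1 if $1/\theta\le2\sqrt d$, and Algorithm 2 otherwise. Then apply Lemma A.2 to $\hat F$ on $K$ with tolerance $\Delta/4$. By (5), the resulting cuts satisfy (2) for $3\Delta/4$. The last phase outputs $z$ with $F(z)\le n\epsilon$.

We analyze the run stopped at the first failure of Lemma 4.3, a probe, a sample coupling or an estimate. All expectations in Theorem 4.4 refer to this stopped run.

By Markov's inequality, with probability at least $0.9$ the total numbers of passes and of inner iterations are within a factor $20$ of their expected bounds. The run then costs
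$$O\Big(\Lambda^5\min\big\{1+(d^{1-\nu}/(n\epsilon)^2)^{1/(3+\nu)},\ \sqrt d\big\}\Big)$$
passes. It involves at most $n\cdot$poly events of failure probability $n^{-10}$. Lemma 4.3 adds failure probability at most $0.08$. Truncating at this budget leaves success probability above $2/3$.

Stochastic subgradient descent gives the bound $O(\epsilon^{-2})$, and Theorem 4.6 gives the lower bound. This proves Theorem 4.1.

For the corollary, the summands of (1) are jointly convex in $(\beta,\lambda)$. An attack returns a value and a subgradient of norm at most $\sqrt2$. Extend each summand by the supremum of these tangents, rescale, and apply Theorem 4.1 in dimension $d+1$.

Conversely, the hard instances in Appendix D have $g_i=(f_i+2)/32\in[0,1/8]$ on the ball. Glue $n$ segments of length $1/2$ at a hub, and let $z_i$ be their free ends. At distance $s\le1/4$ from $z_i$, set $\Psi=g_i(\beta)+s$. From there, interpolate linearly to the value $3/8$ at the hub.

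This loss meets our assumptions, and its robust risk is $\delta+\frac1n\sum_ig_i$. The hub maximizes $\Psi$, so an attack on $z_i$ has a maximizer on the $i$-th segment. One query to $f_i$ therefore answers it. ∎

## B Postponed Proofs in Subsection 4.2

Let $\mathcal U$ be the uniform distribution on $K$. Let $\mathcal D_t(\phi)$ be minus the logarithm of the $\mathcal U$-average of the exponential in (6). For every distribution $\mu$ on $K$,
$$\mathbb E_\mu\Big[(1-\theta)\Phi_{t-1}+\theta\phi+\frac\kappa2\|\cdot-x_{t-1}\|^2\Big]+\tau{\rm KL}(\mu\|\mathcal U)=\tau\mathcal D_t(\phi)+\tau{\rm KL}(\mu\|\pi_\phi).\tag{7}$$
Fix $\zeta=1/{\rm poly}\le1$ such that $\eta:=\tau\zeta+3\kappa\sqrt\zeta\le\theta^2\Delta/256$.

### B.1 Technical Lemmas

**Lemma B.1.** *Algorithm 3 below returns a convex $2n$-Lipschitz function $\phi_t$ and a point $x_t$. There is a distribution $\mu_t$ on $K$ with mean $x_t$ such that:*

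- *(a) $\phi_t\le\hat F+\frac14(\hat F-L)$ and $\mathcal D_t(\phi_t)\ge\mathcal D_t(L)$;*
- *(b) $\mathbb E_{\mu_t}\phi_t\ge F(x_t)-\gamma\zeta$ and ${\rm KL}(\mu_t\|\pi_{\phi_t})\le\zeta$;*
- *(c) $\mathbb E_{\mu_{t-1}}\phi_t\le F(x_{t-1})$ if $t\ge2$.*

*In expectation it takes poly iterations, and its probes, tests and batches cost $O(\Lambda^2)$ passes. Each iteration makes at most $(|W|+\sqrt n)\cdot{\rm poly}$ other queries and adds $O(\Lambda n^{0.6})$ indices to $W$.*

*Proof.* The solver starts from $\phi=L$ and maintains
$$\phi=L+\sum_ie_i+\sum_iw_ia_i,\qquad a_i=\chi(b_i-u),\qquad0\le w_i\le\tfrac18.$$
Here $\ell_i+e_i$ and $\ell_i+b_i$ are cuts of $f_i$. We call $a_i$ a *hinge*. Since $a_i\le2(\hat f_i-\ell_i)$, every such $\phi$ satisfies the first inequality in (a). It is also convex and $2n$-Lipschitz.

A *move* replaces $\phi$ by $\phi+sh$ with $s\in[0,1]$. Its *gain* is the increase in $\mathcal D_t$. All moves will have nonnegative gain, which gives the rest of (a).

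**Total gain.** Use (7) with $\mu$ uniform on $x^\star+\varrho(K-x^\star)$. This gives $\tau\mathcal D_t(\phi)\le\Delta+2\kappa$. Also, $\tau\mathcal D_1(L)\ge-\Delta$, and (7) gives
$$\tau\mathcal D_t(L)\ge(1-\theta)\big(\tau\mathcal D_{t-1}(\phi_{t-1})-2\kappa\big)-\theta\Delta.$$
By induction, $\tau\mathcal D_t(L)\ge-\Delta-2\kappa/\theta$. The total gain is therefore at most $M_0:=(2\Delta+4\kappa/\theta)/\tau\le$ poly.

For the rest of the proof, divide all function values, including $H$ and $u$, by $\gamma$. A move then gains $-\log\mathbb E_{\pi_\phi}\exp(-sh)$. In these units, $H\le$ poly and $u\le n^{-1/2}$. Set
$$r=c\zeta/(d+H),\qquad B=C(M_0+H+H^2/\zeta).$$

> **Algorithm 3 (Inner Solver).** Set $M=M_0$. In each iteration, compute an $r$-frame of $\pi=\pi_\phi$ and proceed as follows.
> 1. Try the working-set move, which also defines a point $x\in E$. If it applies, start the next iteration.
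> 2. Try the hinge move. If it applies, start the next iteration.
> 3. With probability $1/B$, spend a pass to compute $V=\sum_{i\notin W}v_i$, where $v_i=D_i(x)-e_i(x)\ge0$. If this test finds $V\le M/5$, end the *round*: probe $\pi$ and halve $M$. Then return $(\phi,x)$ if $M\le\zeta$, and otherwise start the next iteration.
> 4. Make the batch move.

Let $\mu$ be the distribution with mean $x$ from Lemma A.1(2). Define the residual
$$\operatorname{res}=\sum_iv_i+\sum_iw_i(\mathbb E_\mu a_i)_-+{\rm KL}(\mu\|\pi).$$

**Working-set move.** Apply Lemma A.2 on $E$ to $\sum_{i\in W}(D_i-e_i)$, with tolerance $\zeta/20$. It returns $x\in E$ and $h=\sum_{i\in W}(e_i'-e_i)$, where each $\ell_i+e'_i$ is a cut, such that
$$\sum_{i\in W}v_i\le\min_Eh+\zeta/20.$$
The move applies if $\min_Eh\ge\zeta/20$. Then $\mathbb Eh\ge\zeta/20+r\sigma(h)/2$, and Lemma A.1(3) gives gain at least $c\min\{\zeta,r^2\}$. Otherwise $\sum_{i\in W}v_i\le\zeta/10$.

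**Hinge move.** For each hinge, write $\sigma_i=\sigma(b_i)$. From samples, compute $\hat a_i$ within $r\sigma_i$ of $\mathbb Ea_i$. Put $A=\sum_iw_i(\hat a_i)_-$.

Let $J_i=\mathbb Ea_i-a_i(m)\ge0$. The potential of $\pi$ is $\sum_iw_ia_i$ plus a convex function, so (F2) gives $\sum_iw_iJ_i\le d$. Moreover,
$$\sigma_i/8\le\mathbb E|b_i-u|=2J_i+|b_i(m)-u|\le3J_i+|\mathbb Ea_i|.$$
Call $i$ *low* if $\hat a_i\le33r\sigma_i$. For low $i$, the last display gives $\sigma_i\le48J_i+16(\hat a_i)_-$. Hence
$$\sum_{i\text{ low}}w_i\sigma_i\le48d+16A.$$
For all other $i$, $\mathbb E_\mu a_i\ge0$.

The move applies if $A\ge\zeta/20$. Its direction is $h=-\sum_{\hat a_i<0}w_ia_i$, which has mean at least $A/2$ and spread at most $96d+32A$. It gains at least $c\zeta^2/d^2$. If the move does not apply, then
$$\sum_iw_i(\mathbb E_\mu a_i)_-\le A+33r(48d+16A)\le3\zeta/20.$$

These two moves occur at most poly times, because the total gain is at most $M_0$. When neither applies,
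$$\operatorname{res}\le V+0.3\zeta.\tag{8}$$

**Batch move.** For $i\notin W$, let $e_i'$ be the tangent of $D_i$ that a query at $x$ would give. Put $h_i=e_i'-e_i$ and $s_i=\sigma(h_i)$. Then $h_i(x)=v_i$ and $\mathbb Eh_i\ge v_i-2rs_i$.

Let $q_i=\alpha\|\nabla h_i\|$. For $k\ge1$, evaluate $D_i-e_i\ge0$ at distance $k\alpha$ from $x$ in the direction $-\nabla h_i$. The Hölder condition and $\alpha^{1+\nu}\le\gamma$ give $v_i\ge kq_i-2k^2$. Taking $k=q_i/4$ when $q_i\ge4$, and using (F3), we get
$$q_i^2\le16\max\{1,v_i\},\qquad s_i\le2q_i.$$

Assign each $i\notin W$ to the first class that applies:

- *large*, if $v_i\ge1$;
- *deep*, if $v_i\ge s_i/200$;
- *wide*, if $s_i\ge200u$;
- *light*, otherwise.

For large $i$, $\mathbb Eh_i\ge v_i/2$. By (F3), the move $h_i/32$ gains at least $v_i/128$. All other indices have $s_i\le8$. For deep $i$, $\mathbb Eh_i\ge c(v_i+s_i)$.

For wide or light $i$, let $b_i$ be whichever of $e_i,e_i'$ has the larger $\sigma$. Then $\sigma(b_i)\ge s_i/2$. Since $e_i'(x)=D_i(x)\ge0$, we have $b_i(x)\ge-v_i\ge-\sigma(b_i)/100$. Thus $\mathbb Eb_i\ge-\sigma(b_i)/80$, and Lemma A.1(1) gives $\pi(D_i\ge s_i/20)\ge1/9$. Integrating (3) yields
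$$\sum_{i\text{ wide or light}}\min\{s_i,200u\}\le9000H.\tag{9}$$
In particular, at most $45n^{0.6}$ indices are wide.

For wide $i$, we have $u\le\sigma(b_i)/100$. The hinge $a_i=\chi(b_i-u)$ therefore satisfies
$$\mathbb Ea_i=\tfrac32\mathbb E(b_i-u)+\tfrac12\mathbb E|b_i-u|\ge\sigma(b_i)/40.$$
For these indices, redefine $h_i=s_ia_i/(16\sigma(b_i))$. Its coefficient is at most $1/8$, its spread is at most $s_i$, and $\mathbb Eh_i\ge c(v_i+s_i)$.

The solver samples each $i\notin W$ independently with probability $1/B$ and queries it at $x$. It adds the sampled wide indices to $W$. It then considers three moves:

- $h_i/32$, for the sampled large index with greatest $v_i$;
- the sum of the sampled deep and wide $h_i$;
- the sum of the sampled light $h_i$.

The last two use the step size of Lemma A.1(3). The solver makes the move with the largest guaranteed gain, if one is positive.

**Expected gain.** We claim that if $V>M/5$, the expected gain is at least $cM/B$. One of the three groups contributes at least $M/15$ to $V$.

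Let $I$ be the sample. If $0\le y_i\le\min\{8,z_i\}$ and $Z=\sum_iz_i$, then conditioning on $i\in I$ and applying Jensen's inequality gives
$$\mathbb E\,\frac{\sum_{i\in I}z_i}{1+\sum_{i\in I}y_i}\ge\frac Z{9B+Z}.$$
For the first group, take $(y_i,z_i)=(1,v_i)$. For the second, take $(y_i,z_i)=(s_i,v_i+s_i)$. In both cases the gain is at least a constant times the fraction on the left. Since $B\ge M$, the claim follows for these groups.

For the light group, each $v_i\le u\ll M/B$. By Chebyshev's inequality, Markov's inequality and (9), with probability at least $1/2$,
$$\sum_Iv_i\ge\frac M{30B},\qquad\Sigma:=\sum_Is_i\le\frac{36000H}B.$$
Our choices of $r$ and $B$ then give mean at least $v=M/(60B)$, with $\Sigma\le1$ and $\Sigma^2\le v$. Lemma A.1(3) proves the claim.

**Rounds.** Suppose that a round ends in state $(\phi,x,\mu)$. By (8), $\operatorname{res}\le M/2$ before $M$ is halved.

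Every hinge created later in the phase belongs to an index that was outside $W$ after this round's probe. By Lemma A.1(4), it has nonpositive mean under $\mu$. Weights of existing hinges can only decrease. Hence (7) gives, for every later state $\phi'$ of this call,
$$\mathcal D_t(\phi')-\mathcal D_t(\phi)\le\mathbb E_\mu(\phi'-\phi)+{\rm KL}(\mu\|\pi_\phi)\le\operatorname{res}.$$
By induction, the gain in each round is at most that round's value of $M$.

A round thus has $O(B)$ batches with $V>M/5$ in expectation. Each visit to line 3 with $V\le M/5$ ends the round with probability $1/B$. So a round has $O(B)$ batches in expectation, and its batches and tests cost $O(1)$ expected passes. There are $O(\Lambda)$ rounds, each with one probe.

Let $\mu_t$ be the final $\mu$. On return, $\operatorname{res}\le\zeta$, which gives (b). Every hinge of $\phi_t$ has nonpositive mean under $\mu_{t-1}$, and the remaining part of $\phi_t$ is an affine minorant of $F$. This gives (c). ∎

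### B.2 Proof of Theorem 4.4

The cost follows from Lemma B.1. It remains to prove (5). Define
$$\mathcal R(\mu)=\tfrac\kappa2\operatorname{tr}{\rm Cov}(\mu)+\tau{\rm KL}(\mu\|\mathcal U)\ge0,\qquad R_t(\mu)=\mathbb E_\mu\Phi_t+\mathcal R(\mu),$$
$$G_t=R_t(\mu_t),\quad P_t=F(x_t)+\mathcal R(\mu_t),\quad v_t=x_t-x_{t-1},\quad k_t=\frac{(1-\theta)\kappa}{2\theta}\|v_t\|^2.$$

Let $\mu$ have mean $y$. For $\phi=\phi_t$, the left side of (7) is $R_t(\mu)+\frac\kappa2\|y-x_{t-1}\|^2$. By (b) and (F3), $x_t$ is within $\sqrt{2\zeta}$ of the mean of $\pi_{\phi_t}$. Comparing (7) at $\mu$ and at $\mu_t$, and using (F3) again, gives
$$R_t(\mu)\ge G_t-\kappa\langle v_t,y-x_t\rangle-\eta.\tag{10}$$

We have $R_{t+1}(\mu)=(1-\theta)R_t(\mu)+\theta(\mathbb E_\mu\phi_{t+1}+\mathcal R(\mu))$. Apply (10) at time $t+1$ to $\mu_t$ and use (c). Then apply it at time $t$ to $\mu_{t+1}$ and use (b). This gives
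$$G_{t+1}+\kappa\|v_{t+1}\|^2\le(1-\theta)G_t+\theta P_t+\eta,\tag{11}$$
$$G_{t+1}\ge(1-\theta)\big(G_t-\kappa\langle v_t,v_{t+1}\rangle\big)+\theta P_{t+1}-2\eta.\tag{12}$$

Next, apply (10) to the uniform distribution on $y+\varrho(K-y)$. Its divergence from $\mathcal U$ is at most $d\Lambda$, and $2\kappa\|v_t\|\le k_t/2+8\theta\kappa$. Therefore
$$G_t\le\Phi_t(y)+k_t/2+\Delta/16\qquad\text{for all }y\in K.\tag{13}$$
By (a) and (2), we also have
$$\Phi_t\le\tfrac54\hat F+\Delta/4\quad\text{on }K.\tag{14}$$

Put $\mathcal E_t=P_t+k_t\ge0$ and $\Gamma_t=\mathcal E_t-G_t$. If $\Gamma_t\le\Delta/16$, then (13) and (14) give $\frac54\hat F\ge F(x_t)-\frac38\Delta$ on $K$. Since $F(x_t)\ge0$ and $\hat F(x^\star)\le0$, this implies (5). We show that such a $t$ occurs in time.

We use $(1-\theta)\kappa\langle v_t,v_{t+1}\rangle\le\theta(k_t+k_{t+1})$. Combining (11) with (12), and then rearranging (12) alone, gives
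$$\mathcal E_{t+1}\le\mathcal E_t-2\theta k_{t+1}+3\eta/\theta,$$
$$(1-\theta)(G_{t+1}-G_t)\ge\theta\Gamma_{t+1}-\theta k_t-2\theta k_{t+1}-2\eta.$$
So the potential $Y_t=2\mathcal E_t+\theta k_t-(1-\theta)G_t+2\Delta$ satisfies
$$Y_{t+1}\le Y_t-\theta\Gamma_{t+1}+\theta\Delta/32.$$

At $y=x^\star$, (13) and (14) give $G_t\le(\mathcal E_t+\Delta)/2$. Hence $Y_t\ge\Delta$ and $\mathcal E_t\le2\Gamma_t+\Delta$. While $\Gamma_t>\Delta/16$, it follows that $Y_t\le7\Gamma_t+5\Delta\le87\Gamma_t$. Thus $Y_t$ shrinks by a factor $1+\theta/174$ in each step.

Finally, $k_1\le2\kappa/\theta$, $F(x_1)\le2n$ and $G_1\ge-\Delta-2\kappa$. Averaging (13) over $\mu_1$ gives $\mathcal R(\mu_1)\le k_1/2+\Delta/16$. So $\log(Y_1/\Delta)=O(\Lambda)$, and $O(\Lambda/\theta)$ steps suffice. ∎

## C Postponed Proofs in Subsection 4.3

### C.1 Technical Lemmas

**Lemma C.1.** *Suppose that (4) holds and $|W|\le n^{0.6}\cdot{\rm poly}$. With $O(n)$ queries and failure probability $n^{-10}$, we can find $z\in E$ and a sum $p$ of cuts, one for each $f_i$, such that $F(z)\le\min_Ep+\xi$.*

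*Proof.* Let $e_{i,x}$ be the tangent of $D_i$ at $x\in E$. For $i\notin W$, parts 1 and 4 of Lemma A.1 give
$$0\le e_{i,x}(x)\le u-(1/8-2r)\sigma(e_{i,x}).$$
Thus $\sigma(e_{i,x})\le16u$, and $|e_{i,x}|\le2u$ on $E$.

Run Lemma A.2 on $E$ with tolerance $\xi/4$. At $x_j$, answer with an unbiased estimate of the tangent $L+\sum_ie_{i,x_j}$ of $F$. The estimate uses all of $W$ and $\lceil n^{0.9}\rceil$ fresh random indices outside $W$.

Apply Hoeffding's inequality at the $2d$ endpoints of the axes of $E$. It bounds the error on $E$ by $Cun^{0.55}\sqrt{d\Lambda}\le\xi/4$. With $z=\sum_j\omega_jx_j$, we obtain
$$L+\sum_i\sum_j\omega_je_{i,x_j}\ge F(z)-3\xi/4\quad\text{on }E.$$
For each $i\notin W$, replace the inner sum by a single $e_{i,x_j}$, with $j$ drawn independently from $\omega$. This costs one pass. By Hoeffding's inequality, it changes the left side by at most $Cu\sqrt{nd\Lambda}\le\xi/4$ on $E$. ∎

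### C.2 Proof of Theorem 4.5

Write $s_t=\sigma_t(p_t)$. Since $\eta_ts_t\le r$, (F1) gives
$$-\log\mathbb E_{\pi_t}\exp(-\eta_tp_t)\ge\eta_t\mathbb E_{\pi_t}p_t-\tfrac34(\eta_ts_t)^2\ge\eta_t\min_{E_t}p_t\ge\eta_t(F(z_t)-\xi).$$
Sum over the steps. Bound the resulting partition function from below by its integral over $y+\varrho(K-y)$. This yields
$$\hat F(y)\ge\min_{s\le t}F(z_s)-2\xi-d\Lambda/A_t\qquad\text{for all }y\in K.\tag{15}$$
At termination, (15) implies (5). It remains to count the steps.

Consider a step that does not terminate. Then $\eta_t=r/s_t$ and $s_t>r/\bar A\ge\xi/r^3$. Use coordinates in which the frame of $\pi_t$ is $(0,I)$, and let $z^\circ=-r\nabla p_t/s_t$ be the minimizer of $p_t$ on $E_t$. Since $p_t(z_t)\le p_t(z^\circ)+\xi$,
$$\|z_t-z^\circ\|^2\le2r\xi/s_t\le2r^4.$$

By (F1), the ratio $\pi_{t+1}/\pi_t$ equals $1-\eta_t(p_t-\mathbb Ep_t)$ up to $O(r^2)$ in $L^2(\pi_t)$. By Cauchy–Schwarz, $\pi_{t+1}$ has mean $z^\circ+O(r^2)$ and covariance $I+O(r)$ in operator norm. For small $r$, the point $z_t$ therefore lies in the concentric half of $E_{t+1}$. Consequently,
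$$F(z_t)\ge p_{t+1}(z_t)\ge\min_{E_{t+1}}p_{t+1}+\tfrac r2s_{t+1}\ge F(z_{t+1})-\xi+\tfrac r2s_{t+1}.\tag{16}$$

Suppose that the run has not ended by step $t+k\le$ poly. Then (15) at $x^\star$ and (16) give $F(z_t)\le2d\Lambda/A_t$. Summing (16) gives $\sum_{j=t+1}^{t+k}s_j\le6d\Lambda/(rA_t)$. By Cauchy–Schwarz,
$$A_{t+k}-A_t=\sum_{j=t+1}^{t+k}\frac r{s_j}\ge\frac{r^2k^2}{6d\Lambda}A_t.$$
So $A_t$ doubles every $O(\sqrt{d\Lambda})$ steps. Since $A_1\ge r/(2n)$, only $O(\Lambda)$ doublings occur. Each step costs $O(\Lambda)$ passes. ∎

## D Postponed Proofs in Subsection 4.4

**The statistical term.** This argument is standard. Let $f_i(x)=s_ix_1$, where the $s_i$ are independent signs with common mean $\pm C\max\{\epsilon,n^{-1/2}\}$. With probability $0.99$, every $\epsilon$-optimal point determines the sign of that mean. A query reveals only one $s_i$, so Pinsker's inequality gives
$$Q^{\rm prox}_\nu\ge c\min\{\epsilon^{-2},n\}.\tag{17}$$
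If the proposed mean exceeds $1/2$ in absolute value, (17) only asserts that one query is needed.

**Construction.** Put $\zeta^2=40\log(2n)/d$ and $D=1/(32\zeta^2)$. Let
$$T=\Big\lfloor\min\Big\{\sqrt D,\ \big(D^{1-\nu}/(128n\epsilon)^2\big)^{1/(3+\nu)}\Big\}\Big\rfloor.$$
If $T=0$, (17) proves Theorem 4.6. Otherwise it suffices to show that $cnT$ queries are needed. In this appendix, set
$$m=\lfloor D/T^2\rfloor,\qquad\gamma=(mT)^{-1/2},\qquad\alpha=\gamma/(4T),\qquad b=\lfloor n/m\rfloor\ge4T.$$

Draw uniformly random orthonormal vectors $v_{k,j}$ for $k\le m$ and $j\le T$. Write $x_{k,j}=\langle x,v_{k,j}\rangle$ and $x_{k,0}=\gamma$. Define the links and the wall by
$$l_{k,j}(x)=\tfrac12(x_{k,j-1}-x_{k,j}-\alpha),$$
$$\omega(x)=\max\Big\{\langle q,x\rangle-\frac\alpha{4\zeta}\|q\|^2:\ \|q\|\le1,\ |\langle q,v_{k,j}\rangle|\le\zeta\text{ for all }k,j\Big\}.$$

Give each chain $k$ its own block of $b$ components. Place its $T$ links in distinct uniformly random components of that block. Let $h_i$ be the maximum of $0$, $\zeta\omega-\alpha/8$, and the link placed at $i$, if there is one. Finally, let
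$$f_i(x)=\alpha^\nu\min_y\big\{h_i(y)+\|y-x\|^2/(2\alpha)\big\}.$$
Each $h_i$ is convex and $1$-Lipschitz. Hence $\|\nabla f_i(x)-\nabla f_i(y)\|\le\alpha^\nu\min\{2,\|x-y\|/\alpha\}$, and $f_i\in\mathcal F_\nu$. Also,
$$\alpha^\nu(h_i-\alpha/2)_+\le f_i\le\alpha^\nu h_i.$$

At the unit vector $x^\star=\gamma\sum_{k,j}v_{k,j}$, all links are negative. Moreover, $\zeta\omega(x^\star)\le\zeta^2\gamma mT\le\alpha/8$. The optimal value is therefore $0$.

**Simulated oracle.** Fix the algorithm's random seed, and suppose that it makes $Q\le bmT/100$ queries. We reveal the links of each chain in order, together with their vectors.

- If a query hits the component holding the next link of its chain, reveal that link before answering.
- After answering $\lceil b/2\rceil$ unsuccessful queries to a block since its last reveal, reveal its next link for free.

Answers use the *truncated* functions, which omit all unrevealed links and all unrevealed constraints of the wall.

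Given the history, the next location in a chain is uniform over at least $b/4$ components. The expected number of reveals is therefore at most $6Q/b$. With probability at least $0.88$, more than $m/2$ chains remain unfinished.

Let $x_\perp$ be the part of $x$ orthogonal to the revealed vectors. Given the history, the unrevealed vectors are uniform in that orthogonal complement, which has dimension at least $d/2$. Apply spherical concentration and a union bound. With probability at least $0.99$, every query and the output satisfy
$$x_\perp=0\quad\text{or}\quad|\langle x,v\rangle|<\zeta\|x_\perp\|\ \text{ for every unrevealed }v.\tag{18}$$

**The simulation is exact.** Assume (18). Let $Y$ be the span of $x$ and the revealed vectors. Every $y\in Y$ also satisfies (18).

At such a $y$, the truncated wall has a unique maximizer $q$, which depends continuously on the point. Its part $q_\perp$ is a multiple of $y_\perp$ of norm at most $1$. So $q$ strictly satisfies the omitted constraints, and the two walls agree near $Y$.

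An unrevealed link in the queried component is not next in its chain, so it involves only unrevealed vectors. On $Y$ it is at most $\zeta\|y_\perp\|-\alpha/2$. In contrast, $\zeta\omega(y)-\alpha/8\ge\zeta\|y_\perp\|-3\alpha/8$. Thus $h_i$ agrees with its truncation near $Y$.

The truncation is invariant under reflection in $Y$. Its proximal maps are therefore continuous maps that preserve $Y$. Local minimizers of convex functions are global, so $f_i$ also agrees with its truncation near $Y$. The same argument shows that their proximal points at $x$ coincide, over $\mathbb R^d$ or over the ball. The real and simulated runs are identical.

**The output is suboptimal.** For an unfinished chain $k$, (18) gives $x_{k,T}\le\zeta\le\gamma/4$. The components holding its links contribute at least
$$\alpha^\nu\sum_{j=1}^T\big(l_{k,j}(x)-\alpha/2\big)\ge\alpha^\nu\gamma/8.$$
Recall that $D/2\le mT^2\le D$. With probability at least $0.87$,
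$$F(x)>\frac{\alpha^\nu m\gamma}{16}=\frac{mT\alpha^{1+\nu}}4\ge\frac{D^{(1-\nu)/2}}{128\,T^{(3+\nu)/2}}\ge n\epsilon.$$
Hence more than $bmT/100\ge nT/200$ queries are necessary. This proves Theorem 4.6. ∎
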